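# Locally Low-Rank Matrix Modeling at the Optimal Geometric Rate, without Strict Complementarity

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the proximal operator of the overlapping nuclear norm, the main computational step in locally low-rank (LLR) matrix modeling. Gu, Trzasko and Banerjee proved that dual projected gradient descent (D-PGD) converges geometrically under a strict complementarity condition, at an unspecified rate. We show that without this condition D-PGD can be nearly as slow as $1/t$. We then remove the condition by changing only the scalar function applied to the singular values. For every sufficiently small positive value of one parameter, the new iteration contracts from its first step, at an explicit rate, and computes the exact proximal point. A parameter-free accelerated version needs, after an initial phase, $O(\sqrt\kappa)$ iterations per digit on every instance, where $\kappa$ is an explicit condition number involving no complementarity margin. We prove that this dependence on $\kappa$ is optimal for algorithms that communicate only between overlapping blocks.**

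## I. Introduction

In dynamic MRI and related applications, a data matrix often has low rank only on small, overlapping sets of rows $\mathcal G_1,\dots,\mathcal G_L$. Given a noisy observation $Z\in\mathbb R^{n\times m}$ and $\lambda>0$, the LLR estimate is the unique solution $X^*$ of

$$\min_X\ g(X)=\tfrac12\|Z-X\|_F^2+\lambda\sum_{i=1}^L\|Q_{\mathcal G_i}X\|_* ,\tag{1}$$

where $Q_{\mathcal G_i}$ selects the rows in $\mathcal G_i$. Gu, Trzasko and Banerjee [1] solve (1) by D-PGD, which uses one singular value decomposition (SVD) per block in each iteration. Their main result [1, Theorem 6] gives geometric convergence provided that some dual solution satisfies

$$\lambda\text{ is not a singular value of }Y_i^*+Q_{\mathcal G_i}X^*,\qquad i=1,\dots,L.\tag{2}$$

This is a strict complementarity condition. The matrices in (2) themselves depend on $\lambda$, and the condition fails on very simple inputs.

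Hypotheses of this kind run through the literature. They appear in the error bounds of Zhou and So [2], on which [1] builds, in those of Drusvyatskiy and Lewis [3], and in the analysis of Dykstra-type methods [4]. Recent local linear convergence results for splitting methods assume strict complementarity or nondegeneracy [5], [6]. The framework of Ding, Lu and Yang [6], which includes composite problems and restarts, is the closest recent work. Some degenerate problems can be handled through special structure [7], or by second-order methods under other regularity conditions [8], but general semidefinite systems have only Hölder error bounds [9]. Interior-point and cutting-plane methods (see, e.g., [10]) depend logarithmically on the accuracy, at the price of linear algebra that couples all blocks.

In this paper we obtain explicit geometric rates for every instance of (1), with the per-iteration cost of D-PGD. D-PGD clips singular values at $\lambda$. Our method, *folded* D-PGD (F-PGD), lets them rise to $\lambda+\tau$ and folds larger ones back down to $\lambda$. We prove four results.

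- F-PGD contracts geometrically from the first step and recovers $X^*$ exactly, with (2) removed (Theorem 4). The case $\tau=0$ yields the theorem of [1] with an explicit constant.
- A parameter-free accelerated version has error $O(e^{-ct/\sqrt\kappa})$ after $t$ iterations, for an absolute constant $c>0$ (Theorem 6).
- Changing the algorithm is necessary. For every $p>1$ there is a fixed instance on which the dual error of D-PGD is not $O(t^{-p})$ (Theorem 8).
- No local algorithm improves the exponent $t/\sqrt\kappa$ by more than a constant factor (Theorem 9).

The fold corresponds to adding a small minimax concave penalty to the nuclear norm. That penalty and its firm thresholding rule are due to Zhang [11] and to Gao and Bruce [12]. Concave penalties have been applied to singular values while preserving overall convexity [13], and used to obtain strict dual feasibility in support recovery [14]. In those works they define a different estimator. Here, in the spirit of exact regularization [15], the estimator is unchanged, and the penalty serves only to enlarge the set of multipliers.

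Section II presents F-PGD and its convergence, and Section III accelerates it. Section IV gives lower bounds for alternative algorithms. Section V estimates $\kappa$ in applications, and Section VI concludes.

## II. A Folded Algorithm for LLR Modeling

Write $A_iX=Q_{\mathcal G_i}X$ and $AX=(A_1X,\dots,A_LX)$. Let $d$ be the largest number of blocks containing one row, so that $\|A\|^2=d$. The results of Sections II and III use only $0<\|A\|^2\le d$, and hold for arbitrary linear maps $A_i$ into $\mathbb R^{n_i\times m_i}$.

For a tuple $Y=(Y_1,\dots,Y_L)$, let $\|Y\|$ be its Frobenius norm and $\|Y\|_2=\max_i\|Y_i\|_2$ its largest singular value. The dual of (1) is

$$\min_{Y\in\Omega}\ f(Y)=\tfrac12\|X(Y)\|^2,\qquad X(Y)=Z-A^*Y,\qquad\Omega=\{Y:\|Y\|_2\le\lambda\}.\tag{3}$$

Let $f^*$ be its optimal value. Every $Y\in\Omega$ satisfies $\|Y\|\le R:=\lambda\big(\sum_i\min\{n_i,m_i\}\big)^{1/2}$.

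### A. Folded Dual Projected Gradient Descent (F-PGD)

For $\tau\ge0$, let $\psi_\tau$ be the odd function with

$$\psi_\tau(s)=\begin{cases}s,&0\le s\le\lambda+\tau,\\ \lambda+\tfrac12(\lambda+3\tau-s),&\lambda+\tau\le s\le\lambda+3\tau,\\ \lambda,&s\ge\lambda+3\tau.\end{cases}$$

Let $\Psi_\tau$ apply $\psi_\tau$ to the singular values of each block, and put

$$T_\tau Y=\Psi_\tau\big(Y+\tfrac1dAX(Y)\big)=\Psi_\tau\big(BY+\tfrac1dAZ\big),\qquad B=I-\tfrac1dAA^*.$$

Note that $0\preceq B\preceq I$. We drop the subscript $\tau$ when it is clear.

> **Algorithm 1** F-PGD
> **Inputs:** $A$, $Z$, $\lambda$, $\tau$. **Initialize:** $Y^0=0$.
> **for** $t=0,1,\dots$ **do** $Y^{t+1}=T_\tau Y^t$ and $X^{t+1}=X(Y^{t+1})$.

Since $\Psi_0$ is the projection onto $\Omega$, the case $\tau=0$ is D-PGD. Computing $W-\Psi_\tau(W)$ requires only the singular triplets above $\lambda+\tau$. The partial SVD and parallel implementations of [1] therefore carry over.

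### B. Geometric Convergence of F-PGD

Let $A_iX^*=U_i\Sigma_iV_i^T$ be compact SVDs, empty for zero blocks. Define an orthogonal projector $P$ on tuples by

$$E_i^\perp=(I-U_iU_i^T)E_i(I-V_iV_i^T),\qquad PE=E-E^\perp .$$

Then $\|E^\perp\|_2\le\|E\|_2$ and

$$\|(PE)_i\|^2\le\|U_i^TE_i\|^2+\|E_iV_i\|^2.\tag{4}$$

With $J=(\lambda U_iV_i^T)_{i=1}^L$, set

$$\mathcal M=\{Y:X(Y)=X^*,\ PY=J\},\qquad\mathcal Y_\tau=\{Y\in\mathcal M:\|Y^\perp\|_2\le\lambda+\tau\}.$$

A tuple solves (3) exactly when $X(Y)=X^*$ and each $Y_i$ is a subgradient of $\lambda\|\cdot\|_*$ at $A_iX^*$. The latter means $PY=J$ and $\|Y^\perp\|_2\le\lambda$ [16]. Thus $\mathcal Y_0$ is the dual solution set, and each $\mathcal Y_\tau$ is nonempty, compact and convex.

Choose $Y^*\in\mathcal Y_0$ to maximize the *margin* $\gamma=\lambda-\|(Y^*)^\perp\|_2\ge0$. For $Y\in\mathcal Y_0$ we have $Y_i+A_iX^*=U_i(\lambda I+\Sigma_i)V_i^T+Y_i^\perp$, so (2) holds if and only if $\gamma>0$.

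Let $\sigma$ be the smallest nonzero singular value among the $A_iX^*$, with $\sigma=\infty$ if there is none. Define

$$\delta=\min\Big\{\lambda,\frac\sigma d\Big\},\quad\omega=\frac\delta{2\lambda},\quad G=\frac1dAA^*+\omega P,\quad\kappa=\max\Big\{1,\frac1{\lambda^+_{\min}(G)}\Big\},$$

where $\lambda^+_{\min}$ is the smallest positive eigenvalue. On every instance $\delta>0$ and $\kappa<\infty$. Both are determined by $A$, $d$, $\lambda$ and $X^*$, and neither involves $\gamma$.

Write $\langle E,E'\rangle_B=\langle E,BE'\rangle$, and let $\|\cdot\|_B$ and $\|\cdot\|_G$ be the seminorms induced by $B$ and $G$. We measure progress by

$$\Delta(Y)=\min_{\hat Y\in\mathcal Y_\tau}\|Y-\hat Y\|_B,\qquad e(Y)^2=\tfrac1d\|X(Y)-X^*\|^2+\omega\|PY-J\|^2.$$

For every $\hat Y\in\mathcal M$ we have $e(Y)=\|Y-\hat Y\|_G$ and $\mathcal M=\hat Y+\ker G$. Hence the Euclidean distance to $\mathcal M$ obeys

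$$\operatorname{dist}(Y,\mathcal M)\le\sqrt\kappa\,e(Y).\tag{5}$$

Our first result is an error bound, the counterpart of [1, Theorem 2]. When $\tau>0$, its hypothesis on $C$ is met by every dual solution, with $\beta=\tau$.

**Theorem 1.** *Let $0\le\tau\le\delta/3$. Let $C\in\mathcal M$ and $\beta>0$ satisfy $\|C^\perp\|_2\le\lambda+\tau-\beta$. For every $Y$ and every $\eta\ge\kappa(1+\|Y-C\|_B^2/\beta^2)$,*

$$\Delta(TY)^2\le\frac\eta{\eta+1}\Delta(Y)^2,\qquad\|X(TY)-X^*\|\le\sqrt d\,\Delta(Y),\tag{6}$$

$$\Delta(Y)\le2(\eta+1)\|Y-TY\|_B,\qquad\operatorname{dist}(Y,\mathcal Y_\tau)\le(2\eta+3)\|Y-TY\|.\tag{7}$$

The proof uses two lemmas. The first shows that the fold, although not monotone, keeps the contraction that comes from the curvature of $\Omega$.

**Lemma 2.** *(a) For all $\tau\ge0$ and all $W,W'$,*

$$-\tfrac12\|W-W'\|^2\le\langle\Psi(W)-\Psi(W'),W-W'\rangle\le\|W-W'\|^2.$$

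*(b) Let $0\le\tau\le\delta/3$ and $\hat Y\in\mathcal Y_\tau$. Then $T\hat Y=\hat Y$, and for all $Y$,*

$$\|TY-\hat Y\|^2\le\|TY-\hat Y\|_B^2+e(TY)^2\le\|Y-\hat Y\|_B^2.\tag{8}$$

*Proof.* We start with a standard reduction to scalars (cf. [17]), working on one block. Put $\mathcal D(W)=\begin{pmatrix}0&W\\W^T&0\end{pmatrix}$. Since $\psi$ is odd, $\mathcal D(\Psi(W))=\psi(\mathcal D(W))$. Let $(w_k,p_k)$ and $(w'_l,q_l)$ be orthonormal eigensystems of $\mathcal D(W)$ and $\mathcal D(W')$. Then

$$\begin{aligned}p_k^T\mathcal D(W-W')q_l&=(w_k-w'_l)\,p_k^Tq_l,\\ p_k^T\mathcal D(\Psi(W)-\Psi(W'))q_l&=(\psi(w_k)-\psi(w'_l))\,p_k^Tq_l.\end{aligned}\tag{9}$$

The map $\mathcal D$ doubles inner products, and all difference quotients of $\psi$ lie in $[-\frac12,1]$. This proves (a).

For (b), we claim that

$$(w-v)^2\ge(1+\delta/\lambda)\,(\psi(w)-\psi(v))^2\qquad\text{for }w\in\mathbb R,\ |v|\ge\lambda+\delta.\tag{10}$$

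By symmetry assume $v\ge\lambda+\delta\ge\lambda+3\tau$, so that $\psi(v)=\lambda$. Put $x=\delta/\lambda\le1$. If $w\ge\lambda$, then

$$0\le\psi(w)-\lambda\le\tfrac12(\lambda+3\tau-w)_+\le\tfrac12|v-w|,$$

which gives (10). If $w<\lambda$, then $w\le\psi(w)$, and $u=\lambda-\psi(w)$ lies in $(0,2\lambda+\delta/3]$. Therefore

$$v-w\ge u+\delta\ge\frac{6+4x}{6+x}\,u.$$

Since $(6+4x)^2-(1+x)(6+x)^2=x^2(3-x)\ge0$, the claim follows.

Now take $W=Y+AX(Y)/d$ and $W'=\hat Y+AX^*/d$, so that $W-W'=B(Y-\hat Y)$. We have

$$W_i'=U_i(\lambda I+\Sigma_i/d)V_i^T+\hat Y_i^\perp .$$

The two terms have orthogonal row spaces and orthogonal column spaces. The nonzero singular values of the first are at least $\lambda+\delta$ and are sent to $\lambda$. Those of the second are at most $\lambda+\tau$ and are left unchanged. Hence $T\hat Y=\Psi(W')=\hat Y$.

Let $E=TY-\hat Y$. In block $i$, include among the $q_l$ the vectors $(u_j,\pm v_j)/\sqrt2$ formed from corresponding columns of $U_i$ and $V_i$. Their eigenvalues have modulus at least $\lambda+\delta$, and the sum of $\|\mathcal D(E_i)q_l\|^2$ over them is $\|U_i^TE_i\|^2+\|E_iV_i\|^2$. Square and sum (9), using (10) for these $l$ and the 1-Lipschitz property of $\psi$ for the others. This gives

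$$2\|W_i-W_i'\|^2\ge2\|E_i\|^2+\frac\delta\lambda\big(\|U_i^TE_i\|^2+\|E_iV_i\|^2\big).$$

By (4) and $B^2\preceq B$, we obtain $\|E\|^2+\omega\|PE\|^2\le\|Y-\hat Y\|_B^2$. As $I+\omega P=B+G$, the left side equals $\|E\|_B^2+e(TY)^2$. ∎

The second lemma uses Robinson's device of interpolating with a strictly feasible point [18].

**Lemma 3.** *Let $C,\beta$ be as in Theorem 1. If $\|Y\|_2\le\lambda+\tau$, then*

$$\operatorname{dist}(Y,\mathcal Y_\tau)^2\le\kappa\big(1+\|Y-C\|^2/\beta^2\big)\,e(Y)^2.$$

*Proof.* Let $Y'$ be the projection of $Y$ onto $\mathcal M$, and let $\rho=\|Y-Y'\|$. Then $\|(Y')^\perp\|_2\le\lambda+\tau+\rho$, so $Y''=(\beta Y'+\rho C)/(\beta+\rho)$ belongs to $\mathcal Y_\tau$. Also

$$\|Y'-Y''\|\le\frac\rho\beta\|Y'-C\|\le\frac\rho\beta\|Y-C\|.$$

Now use $\|Y-Y''\|^2=\rho^2+\|Y'-Y''\|^2$ and (5). ∎

*Proof of Theorem 1.* Choosing $\hat Y$ in (8) to attain $\Delta(Y)$ gives

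$$\Delta(TY)^2+e(TY)^2\le\Delta(Y)^2,\qquad\operatorname{dist}(TY,\mathcal Y_\tau)\le\Delta(Y).\tag{11}$$

Choosing $\hat Y=C$ gives $\|TY-C\|\le\|Y-C\|_B$. Since $\|TY\|_2\le\lambda+\tau$ and $B\preceq I$, Lemma 3 yields $\Delta(TY)^2\le\eta\,e(TY)^2$. Together with (11) and the definition of $e$, this proves (6).

Next,

$$\|Y-TY\|_B\ge\Delta(Y)-\Delta(TY)\ge\Big(1-\sqrt{\tfrac\eta{\eta+1}}\Big)\Delta(Y)\ge\frac{\Delta(Y)}{2(\eta+1)}.$$

Finally, $\operatorname{dist}(Y,\mathcal Y_\tau)\le\|Y-TY\|+\Delta(Y)$ by (11). ∎

We can now state the main convergence result.

**Theorem 4.** *Let $A$, $Z$ and $\lambda$ be arbitrary, let $0<\tau\le\delta/3$, and put*

$$\eta=\kappa\Big(1+\frac{R^2}{(\tau+\gamma)^2}\Big).$$

*For all $t\ge0$, the iterates of Algorithm 1 satisfy*

$$\Delta(Y^{t+1})^2\le\frac\eta{\eta+1}\Delta(Y^t)^2,\qquad\|X^{t+1}-X^*\|^2\le dR^2\Big(\frac\eta{\eta+1}\Big)^t.$$

*If (2) holds, the same conclusions hold for $\tau=0$.*

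*Proof.* By (8), $\|Y^t-Y^*\|_B\le\|Y^t-Y^*\|\le\|Y^*\|\le R$ for all $t$. Apply (6) with $C=Y^*$ and $\beta=\tau+\gamma$, and use $\Delta(Y^0)\le R$. ∎

By local Lipschitz continuity, $g(X^t)-g(X^*)$ and $|f(Y^t)-f^*|$ also decay geometrically. The parameter $\tau$ stays fixed, yet causes no bias in $X^*$. The multipliers $Y^t$, however, may exceed the constraint in (3) by up to $\tau$.

For feasible multipliers we have the following bound, which is also needed in Section III.

**Lemma 5.** *Every $Y\in\Omega$ satisfies $f(Y)-f^*\ge\frac d2e(Y)^2$.*

*Proof.* We have $f(Y)-f^*=\frac12\|X(Y)-X^*\|^2+\langle AX^*,Y^*-Y\rangle$. Each nonzero singular triplet $(s,u,v)$ of $A_iX^*$ contributes $s(\lambda-u^TY_iv)$ to the inner product, and $s\ge d\delta$. Since $\|Y_i\|_2\le\lambda$,

$$\|Y_iv-\lambda u\|^2+\|Y_i^Tu-\lambda v\|^2\le4\lambda(\lambda-u^TY_iv).$$

By (4), the inner product is at least $\frac{d\delta}{4\lambda}\|P(Y-Y^*)\|^2=\frac d2\omega\|PY-J\|^2$. ∎

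This recovers [1, Theorem 6] in its original form, with an explicit constant. Suppose $\tau=0<\gamma$. Then $Y^{t+1}$ minimizes $f+\frac d2\|\cdot-Y^t\|_B^2$ over $\Omega$, and Lemmas 3 and 5 give $\frac d2\Delta(Y^t)^2\le\eta(f(Y^t)-f^*)$. Comparing with $Y^t+(\hat Y-Y^t)/(2\eta)$, where $\hat Y$ attains $\Delta(Y^t)$, yields

$$f(Y^{t+1})-f^*\le\Big(1-\frac1{4\eta}\Big)(f(Y^t)-f^*).$$

## III. Scalable F-PGD Updates

Algorithm 1 needs a lower bound on $\delta$, and its rate contains the factor $R^2/\tau^2$. In this section we remove the need for any parameter and reduce the cost per digit to $O(\sqrt\kappa)$. We call one SVD of every block a *sweep*.

### A. Acceleration Scheme

For a map $S$, let $\mathrm{ACC}(S,Y,K)$ be the point $Y^K$ produced from $Y^0=\tilde Y^1=Y$ and $\theta_1=1$ by

$$Y^k=S(\tilde Y^k),\quad\theta_{k+1}=\frac{1+\sqrt{1+4\theta_k^2}}2,\quad\tilde Y^{k+1}=Y^k+\frac{\theta_k-1}{\theta_{k+1}}(Y^k-Y^{k-1}).$$

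Suppose $S$ is the gradient or projected gradient step, of size $1/\ell$, for a convex function $h$ with $\ell$-Lipschitz gradient on a Euclidean space. Then for every minimizer $\hat Y$,

$$h(Y^K)-h(\hat Y)\le\frac{2\ell\|Y-\hat Y\|^2}{K^2},\qquad\|Y^K-\hat Y\|\le\|Y-\hat Y\|.\tag{12}$$

The first bound follows from [19, Theorem 4.4]. The proof of that theorem also shows $\|\theta_kY^k-(\theta_k-1)Y^{k-1}-\hat Y\|\le\|Y-\hat Y\|$, which gives the second by induction.

Although $\Psi$ is not a projection, F-PGD is a gradient method on a convex function. We use the envelope construction of [20]. Let $\phi'=\psi$, and let $\Phi(W)=\frac12\sum_i\operatorname{tr}\phi(\mathcal D(W_i))$, so that $\nabla\Phi=\Psi$. Put

$$F(Y)=\tfrac12\|Y\|_B^2-\Phi\big(BY+\tfrac1dAZ\big).$$

The maps $F$, $T$ and $\Delta$ depend on $Y$ only modulo $\ker B$. On this quotient, $\langle\cdot,\cdot\rangle_B$ is an inner product, and the gradient of $F$ is $\nabla F(Y)=Y-TY$. Lemma 2(a) and $B^2\preceq B$ give

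$$0\le\langle\nabla F(Y)-\nabla F(Y'),Y-Y'\rangle_B\le\tfrac32\|Y-Y'\|_B^2.$$

Thus $F$ is convex with $\frac32$-Lipschitz gradient [21, Section 2.1]. So (12) holds in the seminorm $\|\cdot\|_B$ for $h=F$, $\ell=\frac32$ and

$$S_\tau(Y)=\tfrac13(Y+2T_\tau Y).$$

When $\tau\le\delta/3$, every point of $\mathcal Y_\tau$ minimizes $F$, by Lemma 2(b).

### B. Parameter-Free Updates

Algorithm 2 estimates $\delta$ by discarding singular values below a certified error level, as in active-set identification [22]. It finds the restart length by doubling, as in [23].

> **Algorithm 2** Accelerated F-PGD with budget $N$
> 1. Set $\bar Y=\mathrm{ACC}(T_0,0,N)$ and $\rho=2R/N$.
> 2. Let $\mathcal S$ be the set of singular values of the blocks $A_iX(\bar Y)/d$ that exceed $2\rho$. Set $\tau=\frac13\min\big(\{\lambda\}\cup\{s-\rho:s\in\mathcal S\}\big)$.
> 3. Set $(Y,K,j)=(\bar Y,1,0)$. Repeat the following round, stopping as soon as $T_\tau$ has been evaluated $N$ times.
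>    - Set $Y\leftarrow\mathrm{ACC}(S_\tau,Y,K)$ and $j\leftarrow j+1$.
>    - If $\|Y-T_\tau Y\|_B\le2^{-j}\tau$, record $(j,X(T_\tau Y))$. Otherwise reset $(Y,K,j)\leftarrow(\bar Y,2K,0)$.
> 4. Return a recorded matrix with the largest $j$, or $X(\bar Y)$ if there is none.

**Theorem 6.** *Let $A$, $Z$ and $\lambda$ be arbitrary. Algorithm 2 uses $2N+1$ sweeps. If $N\ge16\sqrt\kappa R/\delta$, its output $\hat X$ satisfies*

$$\|\hat X-X^*\|\le4\kappa\sqrt d\,\delta\cdot2^{-N/(96\sqrt\kappa)}.$$

*Consequently, when it is run with $N=1,2,4,\dots$, its latest output is within $\varepsilon$ of $X^*$ at all times after*

$$O\Big(\sqrt\kappa\,\Big(\frac R\delta+\log_+\frac{\kappa\sqrt d\,\delta}\varepsilon\Big)\Big)$$

*sweeps, where the implied constant is absolute.*

The proof rests on the following lemma.

**Lemma 7.** *Let $0<\tau\le\delta/3$, $C\in\mathcal Y_{\tau/2}$ and $\mathcal B=\{Y:\|Y-C\|_B\le\tau/2\}$. For $Y\in\mathcal B$, the point $Y'=\mathrm{ACC}(S_\tau,Y,K)$ lies in $\mathcal B$, and*

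$$\Delta(Y')\le\frac{6\sqrt\kappa}K\Delta(Y),\qquad\frac{\Delta(Y)}{6\kappa}\le\|Y-TY\|_B\le\frac32\Delta(Y).$$

*Proof.* On $\mathcal B$, Theorem 1 applies with $\beta=\tau/2$ and $\eta=2\kappa$. As $\kappa\ge1$, it gives the lower bound on the residual, and also $\Delta(TY)\le(1-\frac1{6\kappa})\Delta(Y)$. The upper bound on the residual follows from the Lipschitz continuity of $\nabla F$.

Let $\hat Y$ attain $\Delta(Y)$, and put $Y_s=\hat Y+s(Y-\hat Y)$ for $0\le s\le1$. Projection onto $\mathcal Y_\tau$ is nonexpansive in the quotient and fixes $C$, so $Y_s\in\mathcal B$. Moreover, $\Delta(Y_s)=s\Delta(Y)$, and $\mathcal Y_\tau$ lies in the set $\langle\cdot-\hat Y,Y-\hat Y\rangle_B\le0$. Hence

$$\frac{\mathrm d}{\mathrm ds}F(Y_s)=s\Delta(Y)^2-\langle TY_s-\hat Y,Y-\hat Y\rangle_B\ge s\Delta(Y)^2-\Delta(TY_s)\Delta(Y)\ge\frac{s\Delta(Y)^2}{6\kappa}.$$

Integrating gives $F-\min F\ge\Delta^2/(12\kappa)$ on $\mathcal B$. By (12), $Y'\in\mathcal B$ and $F(Y')-\min F\le3\Delta(Y)^2/K^2$. Combining these bounds proves the lemma. ∎

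*Proof of Theorem 6.* By (12) and Lemma 5, $e(\bar Y)\le\rho\le\delta/(8\sqrt\kappa)$. In particular, $\|A(X(\bar Y)-X^*)\|/d\le\rho$. By Weyl's inequality, each singular value of $A_iX(\bar Y)/d$ is within $\rho$ of the corresponding singular value of $A_iX^*/d$. The latter is either zero or at least $\delta\ge8\rho$. So $\mathcal S$ retains exactly the values corresponding to nonzero ones, and $\delta-2\rho\le3\tau\le\delta$. Thus $\delta/4\le\tau\le\delta/3$.

Let $C$ be the projection of $\bar Y$ onto $\mathcal M$. By (5), $\|\bar Y-C\|\le\delta/8\le\tau/2$. Since $\bar Y\in\Omega$, we get $C\in\mathcal Y_{\tau/2}$ and $\bar Y\in\mathcal B$. Lemma 7 therefore applies to every round.

If $K\ge12\sqrt\kappa$, each round at least halves $\Delta$. The residual after $j$ rounds is then at most $\frac342^{-j}\tau$, and the test always passes. Hence $K<24\sqrt\kappa$ throughout.

Let $j^*$ be the largest recorded index, or $0$ if there is none. For each value of $K$, at most $j^*+1$ rounds are started, and each costs at most $K+1\le2K$ evaluations. Summing over powers of two gives $N\le96\sqrt\kappa\,(j^*+1)$.

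If $j^*\ge1$, then (6) and Lemma 7 give

$$\|\hat X-X^*\|\le6\kappa\sqrt d\,2^{-j^*}\tau\le2\kappa\sqrt d\,\delta\,2^{-j^*}.$$

If $j^*=0$, the final bound still holds, because the error is at most $\sqrt d\rho$. Substituting the lower bound on $j^*$ proves the error estimate. The last assertion follows by summing the doubling budgets and using $R\ge\delta$. ∎

Algorithm 2 communicates globally only through the scalars that set $\tau$ and $K$. If bounds $\delta_0\le\delta$ and $\kappa_0\ge\kappa$ are given, even this is unnecessary. Take

$$\tau=\delta_0/3,\qquad N=\lceil12\sqrt{\kappa_0}R/\delta_0\rceil,\qquad K=\lceil12\sqrt{\kappa_0}\rceil.$$

Run step 1, then $j$ rounds without tests, then one step of $T_\tau$. Again $\sqrt\kappa\rho\le\tau/2$, so the same proof gives

$$\|\hat X-X^*\|\le\sqrt d\,\delta_0\,2^{-j}\quad\text{after }N+jK+1\text{ sweeps}.\tag{13}$$

## IV. Limits of Alternative Algorithms

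Both lower bounds use $m=1$, $\lambda=1$ and sliding windows $\{j,j+1\}$, for which $d=2$.

### A. Unmodified D-PGD

D-PGD always satisfies $f(Y^t)-f^*=O(1/t)$ [19, Theorem 3.1]. Without (2), no better power holds on all instances.

**Theorem 8.** *Let $L\ge2$, $\mathcal G_j=\{j,j+1\}$ for $j=1,\dots,L$, and $Z=(1,\dots,1,0)^T\in\mathbb R^{L+1}$. For D-PGD started at zero, the error $f(Y^t)-f^*=\frac12\|X^t-X^*\|^2$ is not $O(t^{-p})$ for any $p>1+2^{2-L}$.*

*Proof.* Write $Y_j=(a_j,b_j)$ and $b_0=0$. The entries of $X(Y)$ are $x_j=1-a_j-b_{j-1}$ for $j\le L$, and $x_{L+1}=-b_L$. The choice $Y_j^*=(1,0)$ shows that $X^*=0$ and $f^*=0$. It is the only dual solution, because $a_1=1$ forces $b_1=0$, which forces $a_2=1$, and so on. By compactness, $Y^t\to Y^*$.

All entries of $Y^t$ and $X^t=X(Y^t)$ are nonnegative. Indeed, projection scales each block by a factor in $(0,1]$, so by induction

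$$0\le Y^{t+1}\le Y^t+\tfrac12AX^t,\qquad X^{t+1}\ge(I-\tfrac12A^*A)X^t\ge0.$$

For $j\le L-1$, we have $b_j^1=\frac12$, and $b_j^t$ stays positive. If block $j$ never reached the unit circle, $b_j^t$ would be nondecreasing, contradicting $b_j^t\to0$. Once on the circle, the block stays there, by nonnegativity. So for large $t$, the first $L-1$ blocks all lie on the circle.

For such $t$, the block $Y_1^{t+1}$ is the unit vector in the direction $\big(\frac{1+a_1^t}2,\ b_1^t+\frac{x_2^t}2\big)$. Hence $(b_1^{t+1})^{-2}\le1+(b_1^t)^{-2}$, and $b_1^t\ge ct^{-1/2}$ for some $c>0$. For $2\le j\le L-1$,

$$(b_j^t)^2=1-(a_j^t)^2\ge1-a_j^t=b_{j-1}^t+x_j^t\ge b_{j-1}^t.$$

It follows that $\|Y^t-Y^*\|\ge b_{L-1}^t\ge c't^{-2^{1-L}}$ for some $c'>0$.

On the other hand, the projected gradient descent inequality reads $f(Y^s)-f(Y^{s+1})\ge\|Y^{s+1}-Y^s\|^2$ here. By Cauchy–Schwarz, $\|Y^{2t}-Y^t\|\le\sqrt{tf(Y^t)}$. If $f(Y^t)=O(t^{-p})$ with $p>1$, summing over $t,2t,4t,\dots$ gives $\|Y^t-Y^*\|=O(t^{-(p-1)/2})$. Thus $(p-1)/2\le2^{1-L}$. ∎

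On this instance $\delta=1$, $\kappa=2$ and $R^2=L$. F-PGD with $\tau=\frac13$ therefore converges geometrically with $\eta=18L+2$.

### B. General Local Algorithms

Call two rows adjacent if they share a block. A deterministic algorithm is *$t$-local* if each output row depends on $Z$ only through the rows within distance $t$ of it. Its computation is otherwise unrestricted. Running $t$ iterations of D-PGD, of its Nesterov acceleration, of the ADMM in [1], or of the method in (13) gives a $t$-local algorithm. The next result is a nonlinear version of the chain constructions in [21], [24].

**Theorem 9.** *Let $\kappa_0\ge75$ and $t\ge1$. For every $t$-local algorithm, there is a sliding-window instance with $t+2$ rows, $\lambda=1$, $\delta\ge2/\kappa_0$ and $\kappa\le\kappa_0$ on which its output satisfies*

$$\|\hat X-X^*\|\ge\frac1{\kappa_0}\exp\Big(-\frac{14(t+1)}{\sqrt{\kappa_0}}\Big).$$

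*Proof.* Index the rows by $0,\dots,M$, where $M=t+1$. Put $a=3/\kappa_0\le1/25$, $\zeta=1+8\sqrt a$ and $c=1/\sqrt2$. For a positive vector $x$, write

$$Y_j=\frac{(x_j,x_{j+1})}{\|(x_j,x_{j+1})\|}=(c-p_j,\ c+q_j),\qquad0\le j<M.$$

By the optimality conditions, $x$ solves (1) for the data $z(x)=x+A^*Y$. If all $x_j\ge a$, then $P=I$ and $\delta\ge a/\sqrt2\ge2/\kappa_0$, so $\kappa\le1/\omega\le\kappa_0$.

We compare the constant vector $a\mathbf1$ with a vector $x_j=a(1+\epsilon_j)$. Set $\epsilon_0=\zeta^{-M}$ and $q_{-1}=0$, and for $0\le j<M$ define

$$p_j=q_{j-1}+a\epsilon_j,\qquad q_j=\sqrt{1-(c-p_j)^2}-c,\qquad x_{j+1}=x_j\frac{c+q_j}{c-p_j}.$$

The first equation says that $z(x)$ and $z(a\mathbf1)$ agree in row $j$.

To see that the recursion is well defined, we show by induction that

$$0\le\epsilon_j\le\zeta^{j-M},\qquad0\le p_j\le\sqrt a\,\zeta^{j-M}.$$

This holds at $j=0$. If it holds at $j<M$, then $p_j\le\frac15$, so $c-p_j>\frac12$. Also $0\le q_j\le p_j$, since the coordinates of a unit vector sum to at most $2c$. Therefore

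$$0\le\epsilon_{j+1}=\epsilon_j+(1+\epsilon_j)\frac{p_j+q_j}{c-p_j}\le\epsilon_j+8p_j\le\zeta^{j+1-M}.$$

When $j+1<M$, the bound $\zeta\le8$ also gives

$$0\le p_{j+1}\le\sqrt a\,\zeta^{j-M}(1+\sqrt a\,\zeta)\le\sqrt a\,\zeta^{j+1-M}.$$

Both instances thus satisfy the stated bounds on $\delta$ and $\kappa$. Their data agree on rows $0,\dots,t$, so the algorithm returns the same value in row $0$ for both. Their solutions differ there by $a\zeta^{-M}$. On one of them the error is at least $\frac a2e^{-8\sqrt aM}$, and $8\sqrt3<14$. ∎

For this class of instances, the initial phase in (13) has length $O(\kappa_0^{3/2}\sqrt t)=o(t)$. Hence, as $t\to\infty$, the best worst-case error of a $t$-local algorithm on the class is $\exp(-\Theta(t/\sqrt{\kappa_0}))$, and accelerated F-PGD attains it.

## V. Application: Rates for Denoising Models

The next bound separates the effect of small singular values from that of the overlaps.

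**Lemma 10.** *Let $\mu$ be the smallest positive eigenvalue of $A^*(I-P)A/d$, with $\mu=1$ if this operator is zero. Then $\kappa\le5\lambda/(\mu\delta)$.*

*Proof.* The space $\ker G$ is the kernel of $A^*$ within the range of $I-P$. For any $E$,

$$\sqrt\mu\operatorname{dist}(E^\perp,\ker G)\le\frac{\|A^*E^\perp\|}{\sqrt d}\le\frac{\|A^*E\|}{\sqrt d}+\|PE\|\le\sqrt{1+1/\omega}\,\|E\|_G.$$

Since $\|PE\|^2\le\|E\|_G^2/\omega$ and $\mu\le1$, we get $\operatorname{dist}(E,\ker G)^2\le(1+2/\omega)\|E\|_G^2/\mu$. Finally, $1+2/\omega\le5\lambda/\delta$. ∎

**Overlapping groups.** Suppose each $Q_{\mathcal G_i}X^*$ is zero or has full rank. This always holds for $m=1$, the overlapping group lasso. Then $A^*(I-P)A$ is diagonal with integer entries, so $\mu\ge1/d$ and $\kappa\le5d\lambda/\delta$, with no explicit dependence on $n$ or $L$.

**Isotropic total variation.** Let $A_iX$ be the forward-difference gradient at pixel $i$ of an image with $n$ pixels, and take $d=8$. Then $A^*(I-P)A$ is the Laplacian of a subgraph of the pixel grid. Its positive eigenvalues are at least $2-2\cos(\pi/n)\ge4/n^2$ [25]. Theorems 4 and 6 therefore hold for every image with $\kappa\le10n^2\lambda/\delta$.

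**MRI.** For complex data, replace transposes by conjugate transposes and use the real part of the trace inner product. The proofs in Sections II and III are otherwise unchanged, so they cover the cardiac and multi-channel patch models of [1].

## VI. Conclusions

D-PGD needs an extra hypothesis to converge geometrically, but a small fold in its clipping function removes that need. The resulting method has an explicit global rate, and its accelerated form has the optimal geometric exponent among local algorithms.

Two questions remain. We have not shown that the initial phase of $O(\sqrt\kappa R/\delta)$ sweeps is optimal. Also, since the folded multipliers need not be feasible for (3), they do not directly supply a duality-gap certificate with the same geometric accuracy as the estimate itself.
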